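# A variational principle in separable Banach spaces with a generic conformal metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian and Revalski characterized the reflexive spaces with Kadec–Klee norm by the generic well-posedness of minimization problems perturbed by a squared distance. Since this property is purely metric, we ask whether it still forces reflexivity when the distance is only bi-Lipschitz equivalent to the norm. It does not. In every separable infinite-dimensional Banach space, the length metric given by a generic bounded uniformly continuous weight satisfies the principle, with strong minima. One weight serves all Lipschitz functions and all proper lower semicontinuous functions bounded below. For these metrics we also obtain generic existence and uniqueness of nearest points and of shortest curves. Finally, a complete separable metric space satisfies the principle in some bi-Lipschitz equivalent metric if and only if its closed balls are compact or it is nowhere locally compact.

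## 1. Introduction and main result

In 1963, Stechkin [S] showed that, given a nonempty closed subset of a uniformly convex Banach space, residually many points have a unique nearest point in it. In 1978, Lau [L] extended the existence statement to reflexive spaces with Kadec–Klee norm, and Konyagin [K] proved that this class cannot be enlarged. Fabian and Revalski [FR] obtained a version for functions, which Fabian [F] strengthened by fixing the coefficient. Together their results say that a Banach space is reflexive with Kadec–Klee norm exactly when, for each Lipschitz $f$, the function $f+\|\cdot-u\|^2$ attains its infimum for residually many $u$.

The latter statement makes sense in any metric space. Reflexive spaces have equivalent Kadec–Klee norms, and reflexivity is preserved by bi-Lipschitz bijections between Banach spaces [HM]. So a Banach space is reflexive if and only if it is bi-Lipschitz equivalent to a *Banach* space satisfying the principle. Can "Banach" be replaced here by "metric", or at least by "length"? We show that it cannot, even for arbitrarily small conformal changes of the metric.

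A *weight* on a real Banach space $X$ is a bounded uniformly continuous function $\varphi$ with $\inf\varphi>0$. With the supremum metric, the weights form a Baire space $\mathcal W$. Put
$$d_\varphi(x,y)=\inf\int_0^1\varphi(\gamma(t))\,\|\gamma'(t)\|\,dt,$$
where $\gamma$ runs over the polygonal paths from $x$ to $y$. We call the integral the *$\varphi$-length* of $\gamma$. Clearly $(\inf\varphi)\|x-y\|\le d_\varphi(x,y)\le(\sup\varphi)\|x-y\|$.

**Theorem 1.** *Let $(X,\|\cdot\|)$ be a separable infinite-dimensional Banach space. Then residually many $\varphi\in\mathcal W$ have the following property. For every admissible $f$ and every $c>0$ there is a residual set of points $u\in X$ such that $f+c\,d_\varphi(\cdot,u)^2$ attains a strong minimum, and the minimum point is joined with $u$ by exactly one $d_\varphi$-shortest curve.*

A function $f:Y\to(-\infty,+\infty]$ on a metric space $(Y,d)$ is *admissible* if it is proper, lower semicontinuous, and bounded below by a Lipschitz function. This covers both classes of functions in [FR]. As there, a minimization problem is *well-posed* if each minimizing sequence has a cluster point. The minimum is *strong* if all minimizing sequences converge to the same point. In a *length space*, the distance of two points is the infimum of the lengths of the curves joining them. Curves are identified up to parametrization.

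We need two lemmas. The first uses a metric substitute for Stechkin's estimate of thin lenses. Let $U\subset Y$ be nonempty, bounded and open, let $B\subset Y$ be bounded, and let $\nu>0$. We say that $d$ satisfies $T(U,B,\nu)$ if there are a nonempty $A\subset U$, $\delta>0$ and $\nu'<\nu$ such that, for every $a\in A$,
$$d(y,y')\le|d(a,y)-d(a,y')|+\nu'\tag{1}$$
whenever $y,y'$ belong to the *cell* $\{y\in B;\ d(a,y)<d(A,y)+\delta\}$. If this holds for all $U,B,\nu$, we say that $d$ has *thin cells*. In a separable space it is enough to check countably many triples. Each $T(U,B,\nu)$ survives sufficiently small uniform changes of $d$ on $(U\cup B)^2$.

**Lemma 1.** *Let $(Y,d)$ be complete, with thin cells, and let $f$ be admissible. Then the problem of minimizing $f_u=f+d(\cdot,u)^2$ is well-posed for residually many $u$. If $Y$ is also a length space, then for residually many $u$ the minimum is strong, and its point is joined with $u$ by exactly one shortest curve.*

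*Proof.* Put $V(u)=\inf f_u$ and, for $0<t\le1$,
$$S(u,t)=\{f_u<V(u)+t\},\qquad J(u,t)=\bigcup_{x\in S(u,t)}\{y;\ d(u,y)+d(y,x)<d(u,x)+t\}.$$
When $u$ ranges over a bounded set, these sets lie in a common bounded set. Hence $V$ is locally Lipschitz, and $S(v,t/2)\subset S(u,t)$ and $J(v,t/2)\subset J(u,t)$ for $v$ near $u$.

Let $G_\nu$ consist of those $a$ for which (1) holds on $J(a,t)$ for some $t$ and some $\nu'<\nu$. This set is open. Given a nonempty bounded open $U$, take a bounded $B$ containing all $J(u,1)$, $u\in U$, and take $A,\delta$ from $T(U,B,\nu)$. Choose $t$ with $t+\sqrt{2t}<\delta$, and $a\in A$ with $V(a)<\inf_AV+t$. If $x\in S(a,t)$, then $d(a,x)^2\le d(A,x)^2+2t$. So each $y\in J(a,t)$ satisfies $d(a,y)\le d(A,y)+\sqrt{2t}+t$ and lies in the cell of $a$. Thus $G_\nu$ is dense. For $u\in\bigcap_iG_{1/i}$, any minimizing sequence along which $d(u,\cdot)$ converges is Cauchy. This proves the first assertion.

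Now let $Y$ be a length space. Let $D_\nu$ be the open set of those $u$ for which $d(u,\cdot)$ has oscillation less than $\nu$ on some $S(u,t)$. To see that it is dense, fix $u$ and put $\rho=\lim_{t\downarrow0}\sup_{S(u,t)}d(u,\cdot)$. If $\rho=0$, then $u\in D_\nu$. Otherwise choose $t$ with $d(u,\cdot)<\rho+\nu/5$ on $S(u,t)$. Take any $0<s<\min\{\rho/2,\nu/5\}$ so small that $S(v,t/2)\subset S(u,t)$ whenever $d(u,v)\le s$.

For small $\iota>0$ pick $x\in S(u,\iota)$ with $d(u,x)>\rho-\iota$, and then $v$ with $d(u,v)=s$ and $d(v,x)<d(u,x)-s+\iota$. As $\iota\downarrow0$,
$$V(v)\le V(u)-2s\rho+s^2+o(1),\qquad\text{while}\qquad f_v\ge V(u)-2s\,d(u,\cdot)+s^2.$$
So, for small $\iota$, we have $|d(u,\cdot)-\rho|<\nu/5$ on $S(v,\iota)$, and $v\in D_\nu$.

If $u\in\bigcap_i(G_{1/i}\cap D_{1/i})$, then $f_u$ has a strong minimum at some $x$. Let $\gamma_i:[0,1]\to Y$ be constant speed curves from $u$ to $x$ whose lengths tend to $d(u,x)$. They eventually lie in each $J(u,t)$, and $d(u,\gamma_i(s))\to s\,d(u,x)$ uniformly. By (1), every such sequence converges uniformly. Hence a shortest curve exists and is unique. ∎

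To produce thin cells we shall lay disjoint fast tracks from a neighbourhood of one point towards all parts of a large ball. They must be synchronized so that changing tracks never pays. The next lemma provides the tracks and their common time $\tau$.

**Lemma 2.** *Let $X$ be as in Theorem 1, let $\varphi:X\to[1,M]$ be Lipschitz, and let $u\in X$ and $R,\eta,\varepsilon>0$. Then there are $\varrho>0$, $N\in\mathbb N$, a function $\tau:X\to\mathbb R$, and oriented polygonal arcs $\Gamma_j$, each with at most $N$ sides, such that:*

*(a) $|\tau(x)-\tau(y)|\le(1+\varepsilon)d_\varphi(x,y)$ for all $x,y\in X$;*

*(b) on each side, $\tau$ is affine and increasing, with slope at least $(1-\varepsilon)\varphi$;*

*(c) the norm distance between distinct arcs is at least $\varrho$;*

*(d) the initial points $a_j$ satisfy $\|a_j-u\|<\eta$ and $\tau(a_j)=0$, and each point of $u+RB_X$ is within $\eta$ of some arc.*

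*Proof.* The constants in $O(\cdot)$ will depend on $M$ only. We may assume that $\varepsilon$ is small in terms of $M$, and it suffices to get (a) and (b) with $O(\varepsilon)$ in place of $\varepsilon$.

Fix $0<\ell\le\varepsilon\eta$ with $\ell\operatorname{Lip}\varphi\le\varepsilon$. The function $\omega=\ell/\varphi$ is $\varepsilon$-Lipschitz, with values in $[\ell/M,\ell]$. Fix an integer $n>2+2MR/\ell$ and define
$$\sigma_1=\frac{\varepsilon^2}2,\quad\lambda_1=\varepsilon\ell,\quad\rho_k=\frac{\sigma_k\lambda_k}2,\quad\lambda_{k+1}=\frac{\varepsilon\rho_k}8,\quad\sigma_{k+1}=\frac{\varepsilon^2\rho_k}{36\ell},\quad\iota=\lambda_{n+1}.$$
We first grow a tree of segments, and then pull its branches apart.

`Step 1.` For $k=1,\dots,n$ we construct a bounded open set $\Omega_k$, a function $h_k$ on $X$, and a family $\mathcal E_k$ of segments $E=[z_E,p_E]$, called *edges*. We write $|E|$ for the length of $E$, $w_E$ for its unit direction, and $E(t)=z_E+tw_E$ for $0\le t\le|E|$. Each edge of $\mathcal E_{k+1}$ starts on an edge of $\mathcal E_k$, its *parent*. We require the following.

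(A) $h_k$ is 1-Lipschitz and vanishes on $\partial\Omega_k$.

(B) If $E\in\mathcal E_k$, then $E\subset\Omega_k$, $\big||E|-\omega(p_E)\big|\le20\varepsilon\ell$, and $h_k(E(t'))-h_k(E(t))\ge t'-t-\iota$ for $t\le t'$.

(C) Each $p_E$, $E\in\mathcal E_k$, is within $4\varepsilon^2\ell$ of a point of $\partial\Omega_k$, and conversely.

(D) $\|E(t)-E'(t')\|\ge\sigma_k\min\{t,t'\}$ for distinct $E,E'\in\mathcal E_k$.

(E) If distinct $E,E'\in\mathcal E_k$ have the same parent, then one of $w_E,w_{E'}$ has distance at least $\sigma_k$ from the span of the other one and of the directions of all their ancestors.

Note that (A)–(C) give
$$\big|h_k(y)+\|y-p_E\|\big|\le5\varepsilon^2\ell\qquad\text{for }y\in E\in\mathcal E_k.\tag{2}$$

Put $h_1=\|\cdot-u\|-\omega(u)$ and $\Omega_1=\{h_1<0\}$. Let $\mathcal E_1$ consist of the segments $[u,u+(1-\varepsilon^2)\omega(u)w]$, where $w$ runs through a maximal $\varepsilon^2$-separated subset of the unit sphere. Here (D) follows from $2\|tw-t'w'\|\ge\min\{t,t'\}\|w-w'\|$.

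Suppose that stage $k<n$ is done. For $P\in\mathcal E_k$ put $P^\circ=\{P(t);\ t\ge\lambda_k/2\}$. These sets are $\rho_k$-separated by (D). Let $T_k$ be their union, and define
$$g=(1-2\varepsilon)h_k-\omega,\qquad h_{k+1}=\inf_{z\in T_k}\big(g(z)+\|\cdot-z\|\big),\qquad\Omega_{k+1}=\Omega_k\cup\{h_{k+1}<0\}.$$
Since $g$ is $(1-\varepsilon)$-Lipschitz, $h_{k+1}=g$ on $T_k$. So (C) yields
$$h_{k+1}(a)\le g(a)+8\varepsilon^2\ell=-\omega(a)+8\varepsilon^2\ell<0\qquad\text{for }a\in\partial\Omega_k.\tag{3}$$
Hence $\overline{\Omega_k}\subset\Omega_{k+1}$, and (A) follows. As $g\ge-3\ell$ on $T_k$, each point of $\Omega_{k+1}\setminus\Omega_k$ is within $3\ell$ of $T_k$.

Put $r=\varepsilon^2\rho_k/6$. Consider $x\in\partial\Omega_{k+1}$, a point $q$ with $\|q-x\|=r$, and $z\in P^\circ\subset T_k$ with
$$g(z)+\|q-z\|\le h_{k+1}(q)+\iota.$$
We call $E=[z,q+\varepsilon^2(z-q)]$ a *candidate* for $x$, with parent $P$. For $y\in[z,q]$ we have
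$$g(z)+\|y-z\|-\iota\le h_{k+1}(y)\le g(z)+\|y-z\|.\tag{4}$$
The segment $[z,x]$ meets $\partial\Omega_k$ at some $a$, and by (3),
$$0=h_{k+1}(x)\le g(a)+\|x-a\|+8\varepsilon^2\ell\le g(z)+\|x-z\|-\varepsilon\|a-z\|+8\varepsilon^2\ell.$$
Since $g(z)+\|x-z\|\le2r+\iota$, we get $|h_k(z)|\le\|a-z\|\le10\varepsilon\ell$. With (2) and (4), this gives
$$\|z-p_P\|\le11\varepsilon\ell,\qquad\big|\|q-z\|-\omega(z)\big|\le11\varepsilon\ell.\tag{5}$$
Moreover, $h_{k+1}\le r+\iota-\varepsilon^2\|q-z\|<0$ on $E$, and $\|p_E-x\|\le3\varepsilon^2\ell$. Thus (B) and (C) will hold if we choose one candidate for each term of a dense sequence in $\partial\Omega_{k+1}$.

`Step 2.` We make these choices one at a time, so as to get (D) and (E). Observe that, by compactness, all but finitely many terms of a bounded $\rho$-separated sequence have distance at least $\rho/3$ from a given finite-dimensional subspace.

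Let $x$ be the current term and let $(e_i)$ be a 1-separated sequence of unit vectors. For $q_i=x+re_i$ take a candidate $E_i$, with initial point $z_i$ and parent $P_i$. After passing to a subsequence, there are two cases.

First, let all $P_i$ equal one edge $P$. Let $F$ be spanned by $x$, $P$, the ancestors of $P$, and the finitely many edges already put into $\mathcal E_{k+1}$. For large $i$,
$$\operatorname{dist}(w_{E_i},F)\ge r/(6\ell)=\sigma_{k+1},$$
and so $\operatorname{dist}(E_i(t),F)\ge\sigma_{k+1}t$. We choose such an $E_i$.

Second, let the $P_i$ be distinct. Then $(z_i)$ is $\rho_k$-separated. Let $F$ be spanned by $x$ and the edges already put into $\mathcal E_{k+1}$. For large $i$, the edge $P_i$ has not yet been used as a parent, and
$$\operatorname{dist}(E_i(t),F)\ge\varepsilon^2\rho_k/3-r=r\ge\sigma_{k+1}t.$$
We choose such an $E_i$. In both cases (D) and (E) are preserved, and the induction is complete.

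`Step 3.` The functions $\theta_k=k\ell+\varphi h_k$ provide an approximate time. By (2) and (B), along an edge of $\mathcal E_k$ the function $\theta_k$ runs from $(k-1)\ell$ to $k\ell$, up to $O(\varepsilon\ell)$. We claim that for $y\in E\in\mathcal E_k$ and $y'\in E'\in\mathcal E_{k'}$,
$$|\theta_k(y)-\theta_{k'}(y')|\le(1+O(\varepsilon))\,d_\varphi(y,y')+O(\varepsilon\ell).\tag{6}$$

Let $k\le k'$, and take $x'\in\partial\Omega_{k'}$ within $4\varepsilon^2\ell$ of $p_{E'}$. A path from $y$ to $x'$ meets $\partial\Omega_k,\dots,\partial\Omega_{k'}$ in turn. Recall that $\varphi$ varies by $O(\varepsilon)$ on balls of radius $3\ell$. So by (A), the part of the path up to $\partial\Omega_k$ has $\varphi$-length at least $k\ell-\theta_k(y)-O(\varepsilon\ell)$. By (A) and (3), each subsequent part has $\varphi$-length at least $\ell-O(\varepsilon\ell)$. Also $d_\varphi(y',x')\le k'\ell-\theta_{k'}(y')+O(\varepsilon\ell)$ by (2). Thus
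$$d_\varphi(y,y')\ge\theta_{k'}(y')-\theta_k(y)-(k'-k+1)\,O(\varepsilon\ell).$$
If $k=k'$, we get (6) by symmetry. If $k<k'$, we get it from $\theta_{k'}(y')-\theta_k(y)\ge(k'-k-1)\ell-O(\varepsilon\ell)$. The same crossing argument shows that $u+RB_X\subset\Omega_n$.

`Step 4.` Fix $k<n$, and write $h,\lambda,\rho$ for $h_{k+1},\lambda_{k+1},\rho_{k+1}$. For $E\in\mathcal E_{k+1}$ with parent $P$, let $z_E=P(s_E)$, and consider the arc with two sides
$$C_E=\{P(s)+\lambda w_E;\ \lambda_k\le s\le s_E\}\cup\{E(t);\ \lambda\le t\le|E|\}.$$

These arcs are $\rho$-separated. For edges with the same parent this follows from (E). Let $E,E'$ have distinct parents $P,P'$. The second sides are $\rho$-separated by (D), and the first sides have distance at least $\rho_k-2\lambda$. Finally, let $y\in E$ and $z'\in P'^\circ$. By (4),
$$g(z_E)+\|y-z_E\|-\iota\le g(z')+\|y-z'\|.$$
Since $g$ is $(1-\varepsilon)$-Lipschitz, $8\lambda\le\varepsilon\|z_E-z'\|\le2\|y-z'\|+\iota$. So $y$ has distance at least $2\lambda$ from the first side of $C_{E'}$.

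Next we show that $h$ increases almost with unit speed along $C_E$. On the second side this is (B). Let $y=P(s)+\lambda w_E$ lie on the first side, and let $z\in T_k$ satisfy $g(z)+\|y-z\|\le h(y)+\lambda$. As $h(y)\le g(P(s))+\lambda$, we get $\varepsilon\|z-P(s)\|\le3\lambda$. Hence $\|z-P(s)\|<\rho_k\le\lambda_k/2$. Therefore $z\in P^\circ$, and even $z-tw_P\in P^\circ$ for $0\le t\le s-\lambda_k$. Using this point in the definition of $h(y-tw_P)$, applying (B), and taking the infimum over such $z$, we obtain
$$h(y)-h(y-tw_P)\ge(1-3\varepsilon)t-\iota.$$
So on a subarc of $C_E$ of length $t$, the increment of $h$ lies between $(1-3\varepsilon)t-2\iota$ and $t$.

By (B) and (5), both sides of $C_E$ are longer than $\ell/(2M)$. Taking this length on either side of the corner, we find $\|w_P+w_E\|\ge2-4\varepsilon$. Choose $\xi\in X^*$ of norm one with $\xi(w_P),\xi(w_E)\ge1-4\varepsilon$. Then
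$$|(h-\xi)(v)-(h-\xi)(v')|\le5\varepsilon\|v-v'\|+2\iota\qquad\text{for }v,v'\in C_E.$$
On the closed $\varepsilon\rho/4$-neighbourhood of $C_E$ put
$$\tilde h_{k+1}=\xi+\inf_{v\in C_E}\big((h-\xi)(v)+5\varepsilon\|\cdot-v\|\big).$$
This function is $(1+5\varepsilon)$-Lipschitz. It increases at rate at least $1-9\varepsilon$ along every segment with direction $w_P$ or $w_E$. It differs from $h$ by at most $2\iota+3\varepsilon\rho/4\le\varepsilon\rho$. The neighbourhoods of distinct arcs are $\rho/2$-separated, so $\tilde h_{k+1}$ is $(1+5\varepsilon)$-Lipschitz on their union as well.

`Step 5.` Consider a maximal chain $E_1,\dots,E_m$, with $2\le m\le n$, in which $E_k\in\mathcal E_k$ is the parent of $E_{k+1}$. Put $o_k=\sum_{k<i\le m}\lambda_iw_{E_i}$, so that $\|o_k\|\le\varepsilon\rho_k/4$. The segments
$$\Sigma_k=\{E_k(s)+o_k;\ \lambda_k\le s\le s_{E_{k+1}}\},\qquad k=1,\dots,m-1,$$
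fit together into a polygonal path. We call $\Sigma_k$ its side of *order* $k$. Its sides of orders $k$ and $k+1$ lie in $C_{E_{k+1}}+o_{k+1}$. A side of order $k$ is within $\varepsilon\ell$ of $E_k$, so (6) holds for points of sides too.

We claim that the paths of distinct maximal chains are $\varrho$-separated, where $\varrho=\rho_n/2$. Let $y\in\Sigma_k$ and $y'\in\Sigma'_{k'}$, with $k\le k'$. If $k'\ge k+2$, then $d_\varphi(y,y')\ge\ell/2$ by (6). If $k'\le k+1$ and $E_{k+1}\ne E'_{k+1}$, then $\|y-y'\|\ge\rho_{k+1}/2$ by Step 4.

In the remaining case the chains first differ at an index $i\ge k+2$, which occurs in both of them by maximality. Modulo the span of $w_{E_k}$ and $w_{E_{k+1}}$, the vector $y-y'$ equals $\lambda_i(w_{E_i}-w_{E'_i})+o_i-o'_i$. By (E), $\|y-y'\|\ge\lambda_i\sigma_i-\varepsilon\rho_i/2\ge\rho_i$. The claim is proved.

`Step 6.` Put $\tau_k=k\ell+\varphi\tilde h_k$ for $2\le k\le n$, and $\tau_1=\tau_2$. Both $\tau_k$ and $\tau_{k+1}$ are defined on the sides of order $k$. There they equal $\theta_k+O(\varepsilon\ell)$, because $h_{k+1}=(1-2\varepsilon)h_k-\omega$ on $T_k$.

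Since $\tilde h_k=O(\ell)$ and $\operatorname{Lip}\varphi\le\varepsilon/\ell$, Step 4 shows that each $\tau_k$ increases at rate at least $\varphi-O(\varepsilon)$ along the sides of orders $k-1$ and $k$. On its domain it satisfies
$$|\tau_k(y)-\tau_k(y')|\le(\varphi(y)+O(\varepsilon))\|y-y'\|.\tag{7}$$
On the sides of order $k$ define
$$\tau=(1-\chi_k)\tau_k+\chi_k\tau_{k+1},\qquad\chi_k=\min\{1,(3\theta_k/\ell-3k+2)^+\}.$$
Here $\chi_k$ is $O(1/\ell)$-Lipschitz and $\tau_{k+1}-\tau_k=O(\varepsilon\ell)$. So $\tau$ inherits the rate estimate and (7) on the union of the sides of order $k$.

Suppose that $y,y'$ have different orders and $d_\varphi(y,y')\le\ell/4$. By (6), the orders are some $k$ and $k+1$, and both approximate times are within $\ell/3$ of $k\ell$. Hence $\tau=\tau_{k+1}$ at both points. Thus $\tau$ is well defined, and
$$|\tau(y)-\tau(y')|\le(1+O(\varepsilon))\,d_\varphi(y,y')\tag{8}$$
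for all points of our paths with $d_\varphi(y,y')\le\ell/4$. For the other pairs, (8) follows from (6). As $\tau$ increases strictly along the paths, they are arcs.

Delete from each arc the part where $\tau<\ell/2$, which is contained in its first side, and subtract $\ell/2$ from $\tau$. Subdivide the sides into a uniformly bounded number of pieces of length at most $\varepsilon\varrho$. Replace $\tau$ by its affine interpolation on these pieces. The new slopes are $\varphi+O(\varepsilon)$.

The values of $\tau$ change by $O(\varepsilon\varrho)$, so (8) persists for points of distinct arcs. It persists on each arc too: by the estimates for the old $\tau$, the $\varphi$-length of a subarc is at most $1+O(\varepsilon)$ times the $d_\varphi$-distance of its ends. Now extend $\tau$ to $X$ with the same $d_\varphi$-Lipschitz constant.

Each point of $\Omega_n$ is within $3\ell$ of an edge, and each edge is within $O(\ell)$ of an arc. The arcs start within $O(\ell)$ of $u$. Since $\ell\le\varepsilon\eta$, we have (d). ∎

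*Proof of Theorem 1.* Replacing $f$ by $f/c$, we may take $c=1$. By Lemma 1 and the remarks before it, it suffices to show that the weights $\psi$ for which $d_\psi$ satisfies a given $T(U,B,\nu)$ are dense in $\mathcal W$.

Lipschitz weights are dense. So fix one, say $\varphi$, and assume after scaling that $1\le\varphi\le M$. Let $0<\varepsilon<1/10$. Choose $u,R,\eta$ with
$$u+\eta B_X\subset U,\qquad B\subset u+RB_X,\qquad58M^2\eta/\varepsilon<\nu.$$
Apply Lemma 2 and let $A$ be the set of the initial points $a_j$.

`Step 1.` We construct $\psi$. Choose $b>0$ so small that $b\operatorname{Lip}\varphi\le\varepsilon$ and that $\delta=4MNb$ satisfies $\delta\le\eta$ and $6\delta<\varepsilon\varrho$. From each side $I$ longer than $2b$ remove pieces of length $b$ at both ends, and call the remaining closed segment $I'$. Since $\tau$ is $2M$-Lipschitz, (b) and (c) show that these segments are $b/(2M)$-separated.

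Let $\alpha_I$ be the slope of $\tau$ on $I$, and extend $\tau|_I$ to an $\alpha_I$-Lipschitz affine function $L_I$ on $X$. Put $t_I=\operatorname{dist}(\cdot,I')$, so that $|L_I-\tau|\le4Mt_I$. Further put
$$\beta_1=\frac b{8M},\qquad\beta=\frac{\beta_1}2e^{-4M/\varepsilon},\qquad\zeta(t)=\min\Big\{1,\frac\varepsilon{4M}\log^+\frac{\beta_1}t\Big\},\quad\zeta(0)=1.$$
On $\{t_I\le\beta_1\}$ we have $|\alpha_I-\varphi|\le2\varepsilon\varphi$. Define
$$\tau^*=\tau+\zeta(t_I)(L_I-\tau)\quad\text{on }\{t_I\le\beta_1\},$$
$$\psi=\Big(1-\frac{t_I}\beta\Big)\alpha_I+\frac{t_I}\beta(1+4\varepsilon)\varphi\quad\text{on }\{t_I\le\beta\}.$$
Elsewhere let $\tau^*=\tau$ and $\psi=(1+4\varepsilon)\varphi$, respectively. Then $\psi$ is a Lipschitz weight, $\psi\le2M$, and $|\psi-\varphi|\le4\varepsilon M$. Also $\tau^*=\tau$ on the arcs, since a point of an arc with $t_I\le\beta_1$ belongs to $I$.

The pointwise Lipschitz constant of $\tau^*$ is everywhere at most $(1+2\varepsilon)\varphi+\varepsilon\le(1+3\varepsilon)\varphi$, and it is $\alpha_I$ on $\{t_I\le\beta\}$. So it is at most $\psi$ everywhere, and at most $\psi-\varepsilon$ outside the *tubes* $\{\operatorname{dist}(\cdot,\Gamma_j)\le\beta\}$. Hence a polygonal path $\gamma$ from $a_j$ to $y$ satisfies
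$$\psi\text{-length of }\gamma\ \ge\ \tau^*(y)+\varepsilon\cdot(\text{length of }\gamma\text{ outside the tubes}).\tag{9}$$
On the other hand, the $\psi$-length of a subarc of $\Gamma_j$ exceeds the increment of $\tau$ along it by at most $\delta$. Therefore
$$d_\psi(A,y)\le\tau^*(y)+\delta+4M\operatorname{dist}\Big(y,\bigcup\nolimits_i\Gamma_i\Big)\qquad\text{for all }y\in X.\tag{10}$$

`Step 2.` Let $y$ be in the cell of $a_j$ for the metric $d_\psi$. Take a polygonal path $\gamma$ from $a_j$ to $y$ of $\psi$-length less than $d_\psi(A,y)+\delta$. Its initial part ending at any point $v$ then has $\psi$-length less than $d_\psi(A,v)+\delta$.

The path meets no tube other than that of $\Gamma_j$. Indeed, before reaching a point $v$ of another tube it would travel at least $\varrho/2$ outside all tubes. Then (9) and (10) at $v$ would give $\varepsilon\varrho/2\le3\delta$, which is false. Next, (9) and (10) at $y$ show that $\gamma$ travels at most $(2\delta+4M\eta)/\varepsilon$ outside the tubes. Consequently $\operatorname{dist}(y,\Gamma_j)\le7M\eta/\varepsilon$.

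On $\Gamma_j$ we have $\tau\le d_\psi(a_j,\cdot)\le\tau+\delta$. So for $x,x'\in\Gamma_j$,
$$d_\psi(x,x')\le|\tau(x)-\tau(x')|+\delta\le|d_\psi(a_j,x)-d_\psi(a_j,x')|+2\delta.$$
It follows that (1) holds on the cell, with $\nu'=2\delta+56M^2\eta/\varepsilon<\nu$. Thus $d_\psi$ satisfies $T(U,B,\nu)$. As $\varepsilon$ was arbitrarily small, the proof is complete. ∎

Indicator functions give analogues of the theorems of Stechkin and Lau, and a generic Hopf–Rinow theorem.

**Corollary 1.** *Let $X$ and $\varphi$ be as in Theorem 1. For every nonempty closed $C\subset X$, residually many points of $X$ have a unique $d_\varphi$-nearest point in $C$. Every point of $X$ is joined with residually many points by a unique $d_\varphi$-shortest curve.*

## 2. Concluding remarks and results

We now treat general metric spaces, show some limits of Theorem 1, and compare it with earlier work.

**Remark 1.** (*An obstruction*) Let $(y_i)$ be a bounded separated sequence in a metric space, and suppose that $d(y_i,\cdot)$ converges uniformly on a nonempty bounded set $K$. Then there is a Lipschitz $f\ge0$ such that $f+d(\cdot,u)^2$ attains its infimum for no $u\in K$.

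Indeed, passing to a subsequence, we have $|d(y_i,\cdot)^2-q|\le1/(2i)$ on $K$ for some function $q$. Put
$$L=1+2\sup\{d(y_i,u);\ i\in\mathbb N,\ u\in K\},\qquad f=\inf_i\big(1/i+L\,d(\cdot,y_i)\big).$$
For $u\in K$ and any $x$,
$$f(x)+d(x,u)^2\ge q(u)+\inf_i\big(1/(2i)+d(x,y_i)\big)>q(u),$$
while the left side tends to $q(u)$ along $(y_i)$.

**Remark 2.** (*General metric spaces*) If the new metric need not be a length metric, there is a complete answer in the separable case. Let $\mathcal D$ be the set of metrics bi-Lipschitz equivalent to a given one. It is complete for the distance $\sup_{x\ne y}|\log(d_1(x,y)/d_2(x,y))|$.

**Theorem 2.** *For a complete separable metric space $Y$ the following are equivalent:*

*(i) Either all closed balls of $Y$ are compact, or no point of $Y$ has a compact neighbourhood.*

*(ii) Residually many $d\in\mathcal D$ have the property that, for every admissible $f$, the problem of minimizing $f+d(\cdot,u)^2$ is well-posed for residually many $u$.*

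*(iii) There is $d\in\mathcal D$ such that, for every Lipschitz $f\ge0$, the function $f+d(\cdot,u)^2$ attains its infimum for a dense set of $u$.*

*Proof.* (ii)⇒(iii) follows from the Baire theorem.

(iii)⇒(i). If (i) fails, then $Y$ contains a compact ball $K$ and a bounded separated sequence $(y_i)$. For any $d\in\mathcal D$, the Arzelà–Ascoli theorem gives a subsequence to which Remark 1 applies.

(i)⇒(ii). The case of compact balls is clear. In the other case, by Lemma 1, it suffices to approximate a given $d\in\mathcal D$ by metrics satisfying a given $T(U,B,\nu)$. Let $0<\kappa<1$. Take a closed ball in $U$ of radius $\rho<\min\{1,\kappa\nu/40\}$. It is not compact, so it contains a $\beta$-separated sequence $A=\{a_j\}$, with $0<\beta\le\rho$. Let $(x_j)$ be dense in $Y$, and put
$$m_j=\tfrac\beta2\min\{1,d(\cdot,x_j)\},$$
$$g_j=(1+\kappa)d(\cdot,A)-\kappa\big(\beta-d(\cdot,a_j)\big)^++\kappa\min\{d(\cdot,A),m_j\},$$
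$$d'(x,y)=\max\Big\{d(x,y),\ \sup_j|g_j(x)-g_j(y)|\Big\}.$$
Then $d\le d'\le(1+3\kappa)d$. Also $g_i(a_i)=-\kappa\beta$, and $g_j(a_i)=0$ for $j\ne i$. If $d(y,A)\ge2\rho/\kappa$, it follows that
$$d'(a_i,y)=(1+\kappa)d(y,A)+\kappa\beta+\kappa m_i(y),$$
and hence $d'(a_i,y)-d'(A,y)=\kappa m_i(y)$. The remaining points $y$ satisfy $d'(a_i,y)\le2\nu/5$. So, for small $\delta$, each point of the cell of $a_i$ is within $d'$-distance $2\nu/5$ of $a_i$ or of $x_i$. This gives (1) with $\nu'=4\nu/5$. ∎

Theorem 1 does not extend to all the length spaces in (i). Glue two copies of $\ell_2$ at a point $o$. For any length metric $d\in\mathcal D$ we have $d(u,y)=d(u,o)+d(o,y)$ whenever $u,y$ lie in different copies. Thus Remark 1 applies, with $K$ a ball.

**Remark 3.** (*The exceptional weights are dense*) In every infinite-dimensional Banach space, Hilbert space included, the principle fails for a dense set of weights. So the residual set in Theorem 1 has empty interior.

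To see this, change a given weight slightly so that it is constant on a ball. After translating and rescaling, $\varphi=1$ on $10B_X$. Take $e\in X$ and $\xi\in X^*$ with $\|e\|=\|\xi\|=\xi(e)=1$. For $0<\varepsilon<1$ put
$$h(y)=\|y-\xi(y)e\|,\qquad m=\min\{1,4\sqrt{h/\varepsilon}\},\qquad\psi=\varphi+\varepsilon m.$$
Let $\|x+e\|<\varepsilon/30$ and $\|y-e\|<\varepsilon/30$. An almost shortest polygonal path from $x$ to $y$ has $\psi$-length less than $2+\varepsilon/6$ and stays in $10B_X$. For $|t|\le1/2$ let $\gamma_t$ be its first point with $\xi=t$, and put $Q(t)=\int_0^tm(\gamma_s)\,ds$.

Suppose that $2h(\gamma_t)>\varepsilon Q(t)$ on $(0,1/2]$. Then $Q>0$ there and $Q'\ge\min\{1,\sqrt{8Q}\}$ almost everywhere, so $Q(1/2)\ge1/4$. The $\psi$-length is then at least $2-\varepsilon/15+\varepsilon/4$, a contradiction. Hence $2h(\gamma_t)\le\varepsilon Q(t)$ for some $t>0$. Likewise $2h(\gamma_s)\le\varepsilon|Q(s)|$ for some $s<0$.

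Replacing the part between $\gamma_s$ and $\gamma_t$ by the polygon $\gamma_s,se,te,\gamma_t$ therefore does not increase the $\psi$-length. So $d_\psi(x,y)=d_\psi(x,0)+d_\psi(0,y)$, and Remark 1 applies, with $K$ a ball around $-e$.

**Remark 4.** (*Translation invariance*) Reflexivity is forced again if the bi-Lipschitz equivalent metric $d$ is translation invariant. Put $g=d(\cdot,0)^2$. The principle, applied to linear functions, shows that $g-\xi$ attains its infimum for every $\xi\in X^*$. By the coercive James theorem [OR], a function with this property and with $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ has relatively weakly compact sublevel sets. Hence $X$ is reflexive.

**Remark 5.** (*Relations with earlier results*) Ekeland [E] proved that, on a complete connected Riemannian Hilbert manifold, each point is joined with residually many points by a unique shortest geodesic. Theorems of Stechkin type are known in geodesic spaces under curvature bounds; see [ELL]. These results use smoothness or curvature, whereas Theorem 1 applies to the usual norms of $c_0$, $\ell_1$ and $C[0,1]$.

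In an arbitrary Banach space one can obtain minimizers by a small perturbation chosen after the problem is given. The perturbation may be a function [DGZ] or, for certain variational problems, a change of the norm [BZ]. In Theorem 1 the metric is fixed before $f$, and only the centre $u$ varies.

Some of our tools are classical. Moving the centre towards an almost minimizer goes back to [S] and [L]. Inequality (9) is a calibration argument from the calculus of variations. Weights with thin fast channels appear in the homogenization of finite-dimensional metrics; see [BBF].

We do not know whether Theorem 1 holds in nonseparable spaces, nor which spaces admit a Lipschitz weight satisfying its conclusion.
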